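# A Short Proof of the Tightness of a Sparse Max-Cut Relaxation When Bags Share at Most Three Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a tree decomposition of the sparsity pattern of a max-cut problem, one obtains a polyhedral relaxation by imposing the max-cut polytope on each bag separately. Lu, Deng, Fang and Xing proved that this relaxation is tight if any two bags share at most three vertices. We give a short, self-contained proof under the same hypothesis. The earlier proofs known to us glue local convex combinations of cuts into a global one. Ours replaces the objective on a leaf bag by its maximum over the variables private to that bag, which preserves the true optimum and cannot decrease the relaxed value. This elimination step is classical, and our contribution is to show that it suffices for the whole theorem. We also show that, for the clique decomposition of a chordal graph, the hypothesis is necessary for tightness to hold for every objective.

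**Keywords** Max-Cut · Tree Decomposition · Polyhedral Relaxation · Variable Elimination

**Mathematics Subject Classification** 90C20 · 90C27 · 90C57

## 1 Introduction

For a real symmetric matrix $Q$ of order $n$, the max-cut problem asks for

$$
\max\ \{x^TQx \mid x\in\{-1,+1\}^n\}. \tag{MC}
$$

Lu, Deng, Fang and Xing [9] studied a relaxation of (MC), recalled as (PR) in Section 3, with one constraint for each bag of a tree decomposition of the graph of $Q$. Their main theorem [9, Theorem 3.1] says that (PR) is tight when any two bags share at most three vertices. It is the basis of their branching rule.

Two lines of earlier work bear on this theorem. The first is polyhedral. Barahona [1] showed that the cut polytope of two graphs joined along a clique of at most three vertices is described by the inequalities of the two parts together (see [3, Theorem 2.1]). The theorem of [9] follows from this by induction. Chvátal [4] had proved the analogous result for stable sets, and general composition theorems appear in [10, 5, 8]. The proof in [9] matches the cuts of adjacent bags according to their restrictions to the intersection, as does Ohsugi's proof of an integer version [11, Theorem 3.2]. The shortest proof previously known to us is the probabilistic form of this matching: the distributions on adjacent bags have equal marginals, so the junction tree construction [12, 13] extends them to a joint distribution.

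The second line eliminates variables, as in nonserial dynamic programming [2]. Replacing one side of a three-vertex separator by a weighted triangle is a standard step in max-cut algorithms, going back to Barahona [1]; see also [6]. Grimm, Netzer and Schweighofer [7, Lemma 3] used partial minimization, followed by polynomial approximation, to replace a gluing of measures in the proof of the sparse Positivstellensatz. Their argument is the closest in structure to ours.

We apply the idea of the second line to the theorem of the first. This gives two results.

1) We prove the theorem of [9] at full strength by one induction, without choosing convex coefficients or constructing a global matrix or distribution. The proof consists of inequality (1), Lemma 3.1 and the proof of Theorem 3.1, and it invokes no outside result.

2) We show that the relaxation given by the clique decomposition of a chordal graph is tight for every objective only if any two maximal cliques share at most three vertices.

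Section 2 fixes the graph terminology and Section 3 contains the proof. Section 4 compares it with the earlier proofs and treats larger intersections. Section 5 concludes.

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, and $Q\cdot X=\sum_{i,j}Q_{ij}X_{ij}$. For an index set $C$, the principal submatrix of $X$ on $C$ is $X[C]$ and the subvector of $x$ on $C$ is $x_C$. All maxima over $x$ or its subvectors are taken over signs $\pm1$.

## 2 Preliminaries from graph theory

Let $\mathcal G$ be a graph on $\{1,\dots,n\}$. The set $\mathbb S^n(\mathcal G)$ consists of the matrices in $\mathbb S^n$ whose nonzero off-diagonal entries correspond to edges of $\mathcal G$.

**Definition 2.1 (Tree decomposition)** A tree decomposition $\mathcal T$ of $\mathcal G$ is a tree whose nodes are distinct nonempty vertex sets $C_1,\dots,C_k$, called bags, such that:

- (P1) every vertex lies in some bag;
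- (P2) the two ends of every edge lie in a common bag;
- (P3) $C_s\cap C_t$ is contained in every bag on the path from $C_s$ to $C_t$.

Its width is $\max_r|C_r|-1$. If $\mathcal G$ is chordal and the bags are its maximal cliques, $\mathcal T$ is called a clique decomposition.

Deleting a leaf preserves (P3). Moreover, every path from a leaf to another bag passes through the neighbor of that leaf. Hence, by (P3), a vertex that lies in a leaf but not in its neighbor lies in no other bag.

## 3 Tightness of the sparse polyhedral relaxation

Let $\mathbb P^m=\operatorname{conv}\{yy^T\mid y\in\{-1,+1\}^m\}$ be the max-cut polytope of order $m$. The relaxation of [9] is

$$
\max\ \{Q\cdot X\mid X\in\mathbb S^n,\ \ X[C_r]\in\mathbb P^{|C_r|}\ \text{ for } r=1,\dots,k\}. \tag{PR}
$$

It is *tight* if its optimal value equals that of (MC).

An *even quadratic on $C$* is a polynomial $q$ of the following shape, and $\langle q,X\rangle$ denotes its relaxed value:

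$$
q(x)=c+\sum_{i<j,\ i,j\in C}a_{ij}x_ix_j,
\qquad
\langle q,X\rangle=c+\sum_{i<j,\ i,j\in C}a_{ij}X_{ij}.
$$

The relaxed value is linear in $q$, is affine in $X[C]$, and equals $q(y)$ when $X[C]=yy^T$. Therefore

$$
\langle q,X\rangle\le\max_x q(x)\qquad\text{whenever } X[C]\in\mathbb P^{|C|}. \tag{1}
$$

The number three enters only through the next lemma.

**Lemma 3.1** *If $|S|\le3$ and $h:\{-1,+1\}^S\to\mathbb R$ satisfies $h(-x)=h(x)$, then $h$ is given by an even quadratic on $S$.*

*Proof* Any function of signs is given by a multilinear polynomial, namely $\sum_y h(y)\prod_{i\in S}(1+y_ix_i)/2$. Averaging this polynomial at $x$ and $-x$ leaves $h$ unchanged and deletes the monomials of odd degree. With at most three variables, only degrees $0$ and $2$ remain. □

**Theorem 3.1 ([9], Theorem 3.1)** *Let $Q\in\mathbb S^n(\mathcal G)$, and let $\mathcal T$ be a tree decomposition of $\mathcal G$ with $|C_s\cap C_t|\le3$ whenever $s\ne t$. Then* (PR) *is tight.*

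*Proof* Each $xx^T$ is feasible for (PR), so it suffices to show that $Q\cdot X\le\max_x x^TQx$ for every feasible $X$. By (P1), $X_{ii}=1$ for all $i$. By (P2), we can distribute the terms of $\operatorname{tr}Q+2\sum_{i<j}Q_{ij}x_ix_j$ among the bags. It is thus enough to prove, for arbitrary even quadratics $q_r$ on $C_r$, that

$$
\sum_{r\le k}\langle q_r,X\rangle\ \le\ \max_x\sum_{r\le k}q_r(x). \tag{2}
$$

We use induction on $k$, for trees of bags satisfying (P3) and the intersection bound. The case $k=1$ is (1).

For $k\ge2$, number the bags so that $C_k$ is a leaf with neighbor $C_{k-1}$. Put

$$
S=C_k\cap C_{k-1},\qquad h(x_S)=\max_{x_{C_k\setminus S}}q_k(x).
$$

Since $q_k$ is unchanged when all signs are reversed, so is $h$. By Lemma 3.1, $h$ is an even quadratic on $S$. Then

$$
\sum_{r\le k}\langle q_r,X\rangle
\ \le\ \langle h,X\rangle+\sum_{r<k}\langle q_r,X\rangle
\ \le\ \max_x\Big(h+\sum_{r<k}q_r\Big)
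\ =\ \max_x\sum_{r\le k}q_r .
$$

The first inequality is (1) applied on $C_k$ to $q_k-h$, which is nonpositive at every sign vector. The second is the induction hypothesis, with $C_k$ deleted and $h$ added to $q_{k-1}$. The equality holds because the variables indexed by $C_k\setminus S$ occur in no other bag. □

The other tightness and completion statements of [9] now follow.

**Corollary 3.1 ([9], Corollary 3.1)** *If $Q\in\mathbb S^n(\mathcal G)$ and $\mathcal T$ is a tree decomposition of $\mathcal G$ of width at most three, then* (PR) *is tight.*

*Proof* Two distinct sets of size at most four share at most three elements. □

**Corollary 3.2 ([9], Lemma 3.2)** *Let $\mathcal T$ be as in Theorem 3.1, and let $X$ be feasible for* (PR)*. Then some $\bar X\in\mathbb P^n$ satisfies $\bar X[C_r]=X[C_r]$ for all $r$.*

*Proof* Project onto the entries whose two indices lie in a common bag. If the image of $X$ were outside the image of $\mathbb P^n$, a separating hyperplane would give a symmetric $Q$, supported on these entries, with $Q\cdot X>\max_x x^TQx$. Since $\mathcal T$ is a tree decomposition of the graph of this $Q$, that contradicts Theorem 3.1. □

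## 4 Simplicity and sharpness

### 4.1 Comparison with the gluing proofs

The proof in [9] uses three lemmas. They contract an edge of the tree decomposition, merge the convex combinations of two adjacent bags, and show that the merging can be repeated without disturbing the other bags. None of them is used above.

The junction tree proof is a stronger competitor. Written without citing the extension theorem, it has four steps:

1. Represent each $X[C_r]$ by a distribution on sign vectors, and symmetrize it under $y\mapsto-y$.
2. Show that the distributions on adjacent bags have the same marginal on their intersection.
3. Build a joint distribution along the tree from conditional distributions, treating patterns of probability zero separately.
4. Verify that the joint distribution has the prescribed marginal on every bag, and take the expectation of the objective.

Lemma 3.1 is the dual form of Step 2, and both proofs use induction along the tree. The saving lies in Steps 1, 3 and 4. The only object we construct is the maximum $h$, and its two required properties, that it dominates $q_k$ and preserves the optimum, come directly from its definition. The matrix $X$ is never decomposed or modified. It is only substituted into one valid inequality per bag.

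The gain is large relative to [9] and more modest relative to the junction tree proof. We claim no novelty for Lemma 3.1 or for the elimination step. We do not know a source that proves Theorem 3.1 this way, but we have not checked the original proofs in [1, 4, 6], and the argument may be familiar to specialists.

### 4.2 Intersections of four or more vertices

Lemma 3.1 fails for $h=x_1x_2x_3x_4$. The next result, which is independent of the proof above, turns this failure into a relaxation gap.

**Theorem 4.1** *Let $\mathcal T$ be a clique decomposition of a chordal graph $\mathcal G$. Then* (PR) *is tight for every $Q\in\mathbb S^n(\mathcal G)$ if and only if any two bags share at most three vertices.*

*Proof* Sufficiency is Theorem 3.1. Suppose that $C_s$ and $C_t$ share at least four vertices. By (P3) we may take them to be adjacent. Neither contains the other, so after relabeling,

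$$
1,2,3,4\in C_s\cap C_t,\qquad 5\in C_s\setminus C_t,\qquad 6\in C_t\setminus C_s .
$$

By (P3), the bags containing $5$ and those containing $6$ lie on opposite sides of the tree edge $[C_s,C_t]$. Hence no bag contains both. Define $Q=-aa^T-bb^T\in\mathbb S^n(\mathcal G)$ by

$$
a^Tx=x_1+x_2+x_3+x_4-2x_5,\qquad b^Tx=x_1+x_2+x_3-x_4-2x_6 .
$$

At a sign vector, these two numbers are even, and their difference $2(x_4-x_5+x_6)$ is nonzero. Thus $x^TQx\le-4$.

Let $X\in\mathbb S^n$ have unit diagonal, with

$$
X_{15}=X_{25}=X_{35}=X_{45}=X_{16}=X_{26}=X_{36}=\tfrac12,\qquad X_{46}=-\tfrac12,
$$

and all other entries above the diagonal zero. Draw a random sign vector $y$ as follows. Set $y_5=1$. Set one uniformly chosen coordinate among $y_1,\dots,y_4$ to $-1$ and the other three to $1$. Choose the remaining signs uniformly and independently.

Then $\mathbb E[y_iy_j]=X_{ij}$ for all $i,j\ne6$, and $a^Ty=0$ always. So $X$ satisfies the constraint of every bag that omits $6$, and $a^TXa=0$. Exchanging $y_5$ with $y_6$ and negating $y_4$ shows in the same way that $X$ satisfies the constraint of every bag that omits $5$, and that $b^TXb=0$. Hence $X$ is feasible and $Q\cdot X=0>-4$. □

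## 5 Conclusions

When any two bags share at most three vertices, maximizing over the private variables of a leaf bag produces another even quadratic. This step preserves the optimum of (MC) and cannot decrease the relaxed value, so repeating it proves the tightness of (PR). The completion property that [9] establishes first then follows as a corollary. For clique decompositions and arbitrary objectives, the bound of three cannot be improved.
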